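# Shortest Universal Spanning Lists for Graph Automorphism Group Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers that are equivariant to the automorphism group of a graph are spanned by homomorphism matrices of bilabelled graphs. Pearce-Crump and Knottenbelt (2024) left open how far the exponential number of bilabelled graphs can be reduced. We show that the shortest list of $(k,l)$-bilabelled graphs that spans for all graphs on at most $n$ vertices has length $\Theta(n^q)$, where $q=k+l$ is fixed. The dimension bound $n^q$ is attained exactly for connected non-bipartite graphs, but it cannot be attained in general. For layers $\mathbb R^n\to\mathbb R^n$ the optimum is $(25/8+o(1))n^2$, and it is $(17/8+o(1))n^2$ for connected graphs. As $q$ grows, the leading constant stays bounded for connected graphs. For arbitrary graphs it is at least $(1-o(1))\sqrt{\pi q/2}$ and at most $O(q^{3/2})$.

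## 1. Introduction

An equivariant linear layer is usually built by giving one weight to each member of a fixed list of diagrams. For the symmetric group, set partition diagrams form such a list (Godfrey et al., 2023). Pearce-Crump and Knottenbelt (2024), building on Mančinska and Roberson (2020), showed that bilabelled graphs do the same for the automorphism group of any graph $G$. They noted that the number of diagrams grows exponentially with the number of vertices, and proposed reducing it as future work.

In this paper we find the limit of this reduction for lists that, like the one in their theorem, do not depend on $G$. An asymmetric graph shows that $n^{k+l}$ diagrams are needed. Further diagrams turn out to be unavoidable, because a diagram that is needed for one graph can have a zero matrix for another.

The closest earlier results concern a single target graph. Lovász (2006) proved the spanning theorem for twin-free weighted graphs, Cai and Govorov (2020) gave finite test families, and Gromada (2022) obtained orbit bases by counting injective homomorphisms. Möbius inversion, as in Lovász (1967), gives a graph-independent list of length $2^{O(n^2)}$. We know of no earlier polynomial upper bound, and of no lower bound beyond the dimension. Distinguishing graphs is a different problem. There, two patterns suffice for each $n$ (Chen et al., 2022), and recent lower bounds concern the size of a pattern (Lichter and Vinall-Smeeth, 2026).

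We borrow the stretching and thickening of edges from Dyer and Greenhill (2000), and we use the theorem of Rado (1942) on independent transversals. Our hard examples are asymmetric graphs with two-fold automorphisms, a phenomenon studied by Lauri et al. (2015).

Our contributions, collected in Theorem 4.15, are these:

1. We prove lower bounds that exceed the dimension by a factor that is unbounded in $k+l$.
2. We match our lower bounds for $k+l\le2$, and for asymmetric graphs in every order. In the remaining cases we match them up to a factor $O(k+l)$, or $O(1)$ for connected graphs.
3. We construct fixed sequences of diagrams whose initial segments give a basis for every $G$.

*Notation:* We write $q=k+l\ge1$, $\Gamma=\operatorname{Aut}(G)$ and $[n]=\{1,\dots,n\}$. From now on, $o(1)$ refers to $n\to\infty$ with $q$ fixed. Constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ may depend on $q$. Norms are Euclidean.

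## 2. Bilabelled Graph Essentials

Graphs are finite and undirected, with at most one loop per vertex. A loop is an odd cycle. All of our lower bounds use loopless graphs.

**Definition 2.1.** A component is **trivial** if it is a single vertex without a loop. Every other component is either **bipartite**, in which case it has two **sides**, or **non-bipartite**.

**Definition 2.2.** A **diagram** $\mathbf H=(H,h)$ is a graph $H$ with a tuple $h\in V(H)^q$ of labels, not necessarily distinct. Unlabelled vertices are **free**. For $x\in V(G)^q$, let $X^G_{\mathbf H}(x)$ be the number of homomorphisms $H\to G$ that send $h$ to $x$.

**Remark 2.3.** Splitting $h$ into $l$ outputs and $k$ inputs gives a $(k,l)$-bilabelled graph, and $X^G_{\mathbf H}$ is its homomorphism matrix. A component without labels only multiplies this matrix by a scalar. We therefore assume that every component has a label.

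## 3. Universal Lists for Equivariant Linear Layer Functions

A matrix is $\Gamma$-equivariant exactly when its entries form a $\Gamma$-invariant function on $V(G)^q$. We denote the space of these functions by $\mathcal I(G)$.

**Definition 3.1.** A list of diagrams is **universal** for a class $\mathcal C$ and a size $n$ if its matrices span $\mathcal I(G)$ for every $G\in\mathcal C$ with at most $n$ vertices. The least length of such a list is $U_{\mathcal C}(n,q)$.

We use the subscripts all, con, nb and asym for the classes of all graphs, connected graphs, connected non-bipartite graphs and asymmetric graphs. We also need the constant
$$\kappa_q=\sum_{s=0}^q\binom qs\Big(\frac sq\Big)^s\Big(1-\frac sq\Big)^{q-s},\qquad 0^0=1,$$
which is familiar from universal coding (Shtarkov, 1987). We have $\kappa_1=2$ and $\kappa_2=5/2$. Stirling's formula gives $\kappa_q\sim\sqrt{\pi q/2}$ as $q\to\infty$.

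## 4. The Length of a Shortest Universal List

### 4.1 Types

**Definition 4.1.** The **type** of $(H,h)$ consists of three relations on $[q]$, namely that $h_i=h_j$, that a walk of positive even length joins $h_i$ to $h_j$, and that a walk of odd length does. Types are ordered by inclusion.

Thus a type records which labels coincide, share a component or share a side. It also records whether each component is trivial, bipartite or non-bipartite.

Let $\mathcal I_\tau(G)$ be the span of the matrices of diagrams of type $\tau$. For a tuple $x$, let $G_x$ be the union of the components of $G$ that it meets, and let $\tau(x)$ be the type of $(G_x,x)$.

**Lemma 4.2.** Functions in $\mathcal I_\tau(G)$ vanish at $y$ unless $\tau\subseteq\tau(y)$. For every $x$, some $f_x\in\mathcal I_{\tau(x)}(G)$ agrees with $1_{\Gamma x}$ on all tuples of type $\tau(x)$. Hence the $f_x$, one for each orbit, form a basis of $\mathcal I(G)$.

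*Proof.* See Appendix A.1. ∎

### 4.2 Generic Diagrams

> **Procedure: A Random Diagram of Type $\tau$.** Fix an integer $M\ge n$. All choices are independent and uniform in $[M]$.
>
> 1. Start with the labelled vertices prescribed by $\tau$. To each bipartite component add $n$ free vertices on each side and all edges between the sides. To each non-bipartite component add $n$ free vertices and all edges and loops. Call the result $\mathbf K$.
> 2. For each vertex $v$ in a non-trivial component of $\mathbf K$, choose $r_v$ and attach $r_v$ leaves to $v$.
> 3. For each edge or loop $e$ of $\mathbf K$, choose $a_e$ and $r_e$. Replace $e$ by $r_e$ internally disjoint paths of length $2(n+a_e)+1$.

The result $\mathbf H$ is loopless, has type $\tau$, and has $O_q(n^2M^2)$ vertices.

**Lemma 4.3.** Let $G$ have at most $n$ vertices, and let the linear functional $\varphi$ be nonzero on $\mathcal I_\tau(G)$. Then $\Pr[\varphi(X^G_{\mathbf H})=0]=O_q(n^4/M)$.

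**Proposition 4.4.**

(a) Suppose that, for each $G\in\mathcal C$ with at most $n$ vertices, $\mathcal I(G)$ has a basis made of $d_\tau(G)$ vectors from each $\mathcal I_\tau(G)$. Then there are diagrams $\mathbf H_{\tau,1},\mathbf H_{\tau,2},\dots$, independent of $G$, such that the $\mathbf H_{\tau,i}$ with $i\le d_\tau(G)$ give a basis for each such $G$. In particular,
$$U_{\mathcal C}(n,q)\le\sum_\tau\max_G d_\tau(G).$$

(b) For $q\ge2$ and any $\mathcal C$, there is a universal list of length $U_{\mathcal C}(n,q)+O_q(n^q/\log n)$ whose diagrams have $O_q(n^{12})$ vertices.

*Proofs.* See Appendix A.2. ∎

**Corollary 4.5.** By Lemma 4.2, part (a) applies to all graphs, with $d_\tau(G)$ equal to the number of orbits of tuples of type $\tau$.

For edgeless $G$, this basis is the diagram basis of Godfrey et al. (2023).

### 4.3 Lower Bounds

**Definition 4.6.** For $p\ge7$, the graph $\Theta_p$ has three **layers** $\mathbb Z_p\times\{i\}$, $i=1,2,3$. For $i<j$, it joins $(a,i)$ to $(b,j)$ when $a+b\in D_{ij}$, where
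$$D_{12}=\{0\},\qquad D_{13}=\{0,1\},\qquad D_{23}=\{0,1,3\}.$$
It is connected and contains a triangle. We derive two connected bipartite graphs from it.

- To obtain $\Theta'_p$, subdivide each edge of $\Theta_p$ once, and attach a leaf to each of the $3p$ new vertices between layers 2 and 3. Both sides have $6p$ vertices.
- To obtain $\Theta''_p$, subdivide each edge of the complement of $\Theta_p$ once. The sides have $3p$ and $\binom{3p}2-6p$ vertices.

**Lemma 4.7.**

(a) For odd $p$, all three graphs are asymmetric. For even $p$, each has exactly one non-identity automorphism. This involution preserves sides, fixes no vertex of $\Theta_p$ or $\Theta'_p$, and fixes $3p/2$ vertices of $\Theta''_p$.

(b) Suppose that $\mathbf H$ has a trivial or bipartite component. Then $X^{\Theta_p}_{\mathbf H}(x)$ is unchanged when we add $1$ to the entries labelled on one side of that component and subtract $1$ from those labelled on the other. Consequently, all such diagrams together span $O_q(p^{q-1})$ dimensions.

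*Proof.* (a) The layers have degrees 3, 4 and 5, so automorphisms preserve them. Layers 1 and 3 induce a $2p$-cycle, so an automorphism acts on layer 1 by $a\mapsto\varepsilon a+c$ with $\varepsilon=\pm1$. It must then act on layer 2 by $a\mapsto\varepsilon a-c$, and on layer 3 by $a\mapsto\varepsilon a-c+(1-\varepsilon)/2$.

These maps define an automorphism exactly when $a\mapsto\varepsilon a-2c+(1-\varepsilon)/2$ preserves $D_{23}$. The cyclic gaps $1,2,p-3$ of $D_{23}$ are distinct, so this happens exactly when $\varepsilon=1$ and $2c=0$.

In $\Theta'_p$ the original vertices are the non-leaves on the side of the leaves. In $\Theta''_p$ they are the vertices of degree greater than two. Both graphs therefore have the same group as $\Theta_p$. The involution preserves $3p/2$ unordered pairs, and each of them lies within a layer.

(b) Edges depend only on sums, so the stated shift permutes the homomorphisms from $H$. Its orbits on tuples have length $p$. Each such type therefore spans at most $(3p)^q/p$ dimensions. ∎

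**Remark 4.8.** The finite procedure of Pearce-Crump and Knottenbelt (2024) does not always span, although their spanning theorem is unaffected. For $k=l=1$ and loopless $G$, the procedure produces only forests. On $\Theta_7$, the matrix of a forest is invariant under the shift $(1,1)$ or the shift $(1,-1)$. These matrices span at most $126$ of the $441$ dimensions.

**Proposition 4.9.**

(a) $U_{\rm asym}(n,q)\ge(\kappa_q-o(1))n^q$.

(b) $U_{\rm con}(n,q)\ge(9/4-2^{-q-1}-o(1))n^q$.

(c) $U_{\rm all}(n,2)\ge(25/8-o(1))n^2$.

*Proof.* (a) Fix $T\subseteq[q]$ and put $s=|T|$. Let $G$ be the disjoint union of as many of $\Theta'_7,\Theta'_9,\dots$ as fit into $sn/q$ vertices and as many of $\Theta_7,\Theta_9,\dots$ as fit into $(1-s/q)n$ vertices. It is asymmetric and has $O(\sqrt n)$ components, each of size $O(\sqrt n)$.

Let $Z$ consist of the tuples whose entries lie in distinct components, with $x_i$ in a bipartite component exactly when $i\in T$. Then
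$$|Z|=\big((s/q)^s(1-s/q)^{q-s}-o(1)\big)n^q,$$
and a universal list must span all functions on $Z$.

A diagram that does not vanish on $Z$ has $q$ components, so its matrix is a product $f_1\otimes\dots\otimes f_q$. Moreover, no label in $T$ lies in a non-bipartite component. If the component of $i$ is trivial, then $f_i$ is constant. If $i\notin T$ and its component is bipartite, then $f_i$ is constant on each layer of each $\Theta_p$, by Lemma 4.7(b). Diagrams with either property span only $O_q(n^{q-1/2})$ dimensions on $Z$.

Exactly one type remains, so the list has at least $|Z|-o(n^q)$ diagrams of that type. Different sets $T$ give different types, and summing over $T$ proves (a).

(b) In each family below, take the largest $p$ of the stated parity for which the graph has $N\le n$ vertices. Then $N=(1-o(1))n$. We count three disjoint sets of diagrams.

First take $\Theta_p$ with $p$ odd. By Lemma 4.7, the list needs $(1-o(1))n^q$ diagrams whose components are all non-bipartite.

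Next take $\Theta''_p$ with $p$ odd, and restrict to tuples in its large side. The list needs $(1-o(1))n^q$ diagrams without odd cycles in which no component has labels on both sides.

Finally take $\Theta'_p$ with $p$ even, and restrict to the set $Z$ of tuples that meet both sides. We have $|Z|=(1-2^{1-q})N^q$, and the invariant functions on $Z$ have dimension $|Z|/2$. Diagrams with odd cycles vanish.

For a diagram in the second set, each component contributes zero unless its entries lie on one side. Its matrix is therefore invariant under applying the involution to either side alone. This action of $\mathbb Z_2^2$ on $Z$ is free, so the second set spans at most $|Z|/4$ dimensions. The list thus needs $|Z|/4$ further diagrams without odd cycles. The three constants sum to $2+(1-2^{1-q})/4$.

(c) Part (a) forces $(5/2-o(1))n^2$ diagrams with two components. The last step of (b) forces $(1/8-o(1))n^2$ connected bipartite diagrams with labels on opposite sides.

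Now let $p$ be even and let $G$ be $\Theta_p$ or $\Theta''_p$. Then $\dim\mathcal I(G)\ge N^2/2$, and there are $(1/2+o(1))N$ vertex orbits. Hence diagrams with two components or with coinciding labels span at most $(1/4+o(1))N^2$ dimensions.

On $\Theta_p$, connected bipartite diagrams span $O(N)$ dimensions. This forces $(1/4-o(1))n^2$ connected non-bipartite diagrams.

On $\Theta''_p$, non-bipartite diagrams vanish, and diagrams with labels on opposite sides are supported on a common set of $o(N^2)$ pairs. This forces $(1/4-o(1))n^2$ connected bipartite diagrams with distinct labels on one side. The total is $5/2+1/8+1/4+1/4=25/8$. ∎

### 4.4 Upper Bounds

**Definition 4.10.** A tuple is **regular** if its entries are distinct and none lies in a trivial component. It is **connected** if its entries lie in one component. Let $\mathcal I^\circ(G)$ be the space of invariant functions on regular $q$-tuples.

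A **box** is a partition $\pi$ of $[q]$ together with a set $\prod_{B\in\pi}\Gamma z_B$, where each $z_B$ is a regular connected tuple indexed by $B$. Its indicator function defines an element of $\mathcal I^\circ(G)$. Its type is that of the disjoint union of the diagrams $(G_{z_B},z_B)$. Its **shape** is its type up to permutations of $[q]$.

A block $B$ is **two-sided** if $z_B$ meets both sides of a bipartite component, and **one-sided** otherwise.

**Proposition 4.11.** Suppose that, for each $G\in\mathcal C$ with at most $n$ vertices, $\mathcal I^\circ(G)$ has a basis of boxes with at most $a_\lambda$ of each shape $\lambda$. Then
$$U_{\mathcal C}(n,q)\le\sum_\lambda a_\lambda+O_q(n^{q-1}).$$

*Proof.* See Appendix A.3. ∎

**Proposition 4.12.** We have $U_{\rm all}(n,2)\le\frac{25}8n^2+O(n)$ and $U_{\rm con}(n,2)\le\frac{17}8n^2+O(n)$.

*Proof.* Start with the indicators of the regular orbits. For vertex orbits $O,O'$, the pairs in $O\times O'$ whose entries lie in different components form at most one orbit. Select that orbit if it exists. Otherwise select a two-sided orbit if there is one, and otherwise any regular orbit.

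Replace the indicator of each selected orbit by the box $O\times O'$. This gives a basis of boxes. The three shapes with two blocks occur at most $n^2$, $n^2$ and $n^2/2$ times, the last being the shape with exactly one bipartite block.

If $O\times O'$ contains $d$ orbits, then $d\le\min(|O|,|O'|)$. It therefore contributes at most $d-1\le d^2/4\le|O||O'|/4$ boxes with one block. So each of the two one-sided shapes with one block occurs at most $n^2/4$ times.

For the two-sided shape, properly 2-colour the bipartite components so that isomorphic components are coloured isomorphically. Suppose that $O\times O'$ contains $d\ge1$ two-sided orbits and that $O$ meets $c$ components. Fix a two-sided pair $(u,v)\in O\times O'$. Each of the $d$ orbits contains a pair that starts at $u$ and a pair that ends at $v$. Each of the $c$ components therefore has at least $d$ vertices of $O$ coloured like $u$ and at least $d$ vertices of $O'$ coloured like $v$.

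So $O\times O'$ contains at least $c^2d^2$ bichromatic pairs. It contributes $d-1$ two-sided boxes if $c=1$, and $d$ if $c\ge2$. In both cases this is at most $c^2d^2/4$. There are at most $n^2/2$ bichromatic ordered pairs, so this shape occurs at most $n^2/8$ times. Proposition 4.11 gives the first bound.

Now let $G$ be connected. If it is non-bipartite, make no replacements, which leaves at most $n^2$ boxes of one shape. If it is bipartite, first make the replacement in every $O\times O'$ that contains a two-sided pair. There are at most $n^2/2$ of these. Then continue until $\lceil n^2/2\rceil$ replacements have been made or none is left. In either case at most $n^2/2$ one-sided and $n^2/8$ two-sided boxes with one block remain. The constants sum to $1+1/2+1/2+1/8=17/8$. ∎

For large $q$ the number of shapes is superpolynomial, so we cannot allot $n^q$ diagrams to each. The next lemma shows that few shapes account for most of the space, whatever the group. Put $L_b=32b^2$.

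**Lemma 4.13 (Splitting).** Let $b\ge1$ be an integer, and let $z$ be a regular connected tuple with $|\Gamma z|\le2^b$. There is a random partition $\pi$ of its index set with the following properties. One **exceptional** block has size at most $258b^3$, and all other blocks are one-sided of size $L_b$. Writing $Y_\pi=\prod_{B\in\pi}\Gamma z_B$, we have
$$\big\|\mathbb E\,1_{Y_\pi}-1_{\Gamma z}\big\|^2\le2^{-b}|\Gamma z|.$$
The inequality remains true if blocks of $\pi$ are merged in any way.

**Proposition 4.14.** There is an absolute constant $C$ such that $U_{\rm con}(n,q)\le(C+o(1))n^q$ and $U_{\rm all}(n,q)\le(Cq^{3/2}+o(1))n^q$.

*Proofs.* See Appendices A.4 and A.5. ∎

### 4.5 The Main Result

**Theorem 4.15.** There is an absolute constant $C$ such that the following hold for every $q\ge1$.

1. $U_{\rm nb}(n,q)=n^q$ for all $n\ge7$.
2. $U_{\rm asym}(n,q)=(\kappa_q+o(1))n^q$.
3. $(9/4-2^{-q-1}-o(1))n^q\le U_{\rm con}(n,q)\le(C+o(1))n^q$, and the lower bound is sharp for $q\le2$.
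4. $(\kappa_q-o(1))n^q\le U_{\rm all}(n,q)\le(Cq^{3/2}+o(1))n^q$.
5. $U_{\rm all}(n,1)=(2+o(1))n$ and $U_{\rm all}(n,2)=(25/8+o(1))n^2$.

For $q\ge2$, each optimum is attained up to a factor $1+o(1)$ by diagrams with $O_q(n^{12})$ vertices.

*Proof.* In a connected non-bipartite graph, the type of a tuple depends only on which entries coincide. Corollary 4.5 therefore gives $U_{\rm nb}(n,q)\le n^q$. For equality, take the complement of the tree with three legs of lengths $1$, $2$ and $n-4$. It is connected, non-bipartite and asymmetric.

In an asymmetric graph, each regular tuple is a box with $q$ singleton blocks. Its shape is determined by the number $s$ of entries in bipartite components. At most $\binom qs(s/q)^s(1-s/q)^{q-s}n^q$ tuples have a given $s$, so Proposition 4.11 gives the upper bound in part 2.

For $q=1$, Corollary 4.5 gives $U_{\rm all}(n,1)\le2n+1$. Everything else follows from Propositions 4.9, 4.12, 4.14 and 4.4(b). ∎

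## 5. Limitations and Feasibility

We count diagrams, and hence trainable weights. Our diagrams are random and have large treewidth, and we do not claim that their matrices can be computed efficiently.

The lower bounds concern lists that are fixed before $G$ is known and are evaluated on $G$ itself. They do not apply if we may modify $G$, or give one weight to a linear combination of diagrams. Once the numbers $d_\tau(G)$ are known, Corollary 4.5 gives a basis with no excess.

## 6. Conclusion

For fixed $k+l$, the exponential spanning set can be reduced to $\Theta(n^{k+l})$ bilabelled graphs, but in general not to $n^{k+l}$. We found the leading constant for $k+l\le2$, and in every order for asymmetric graphs and for connected non-bipartite graphs. For connected graphs and for all graphs, the exact constants remain open when $k+l\ge3$. For all graphs, their exponent of growth in $k+l$ lies between $1/2$ and $3/2$, and we have not determined it.

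## A. Proofs

When we form a quotient of a diagram, we merge parallel edges and keep loops.

### A.1 Proof of Lemma 4.2

Homomorphisms preserve the three relations, which proves the first claim.

Let $\iota_x(y)$ count the injective homomorphisms $G_x\to G$ that send $x$ to $y$. By Möbius inversion, $\iota_x$ is a linear combination of matrices of quotients of $(G_x,x)$. The type of each quotient contains $\tau=\tau(x)$, and quotients of strictly larger type vanish on tuples of type $\tau$. On these tuples, $\iota_x$ therefore agrees with an element of $\mathcal I_\tau(G)$.

We have $\iota_x(x)>0$. If $\iota_x(y)>0$, then $G_y$ has at least as many vertices plus edges as $G_x$. Equality forces $(G_x,x)\cong(G_y,y)$, and hence $y\in\Gamma x$. So the $\iota_x$ are triangular on the orbits of type $\tau$, and they span all invariant functions there. This gives $f_x$. By the first claim, the $f_x$ are in turn triangular with respect to the order on types. ∎

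### A.2 Proofs of Lemma 4.3 and Proposition 4.4

*Proof of Lemma 4.3.* We first show that $\mathcal I_\tau(G)$ is spanned by subdiagrams of $\mathbf K$ of type $\tau$. Suppose that a diagram has more than $n$ free vertices in one non-bipartite component, or on one side of a bipartite component. Every homomorphism to $G$ identifies two of them. Inclusion–exclusion over these pairs expresses its matrix through proper quotients of the same type, and induction applies.

So choose $\mathbf F\subseteq\mathbf K$ of type $\tau$ with $\varphi(X^G_{\mathbf F})\ne0$, and extend $\varphi$ linearly to all functions on $V(G)^q$. Give each edge $e$ of $\mathbf K$ a symmetric matrix $Q_e$, and each vertex $v$ of a non-trivial component a vector $w_v$. Define
$$\Phi(x)=\sum_{\eta}\ \prod_{e=uv}Q_e(\eta u,\eta v)\prod_v w_v(\eta v),$$
where $\eta:V(\mathbf K)\to V(G)$ sends the labels to $x$. Then $\varphi(\Phi)$ is multilinear in these $O_q(n^2)$ arguments.

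Let $A$ be the adjacency matrix of $G$, let $\delta=A\mathbf 1$, and let $J$ be the indicator matrix of the pairs joined by an odd walk. A superscript $\circ r$ raises the nonzero entries to the power $r$ and leaves zeros unchanged.

Enlarge $\mathbf F$ to a spanning subdiagram $\mathbf F^+$ of $\mathbf K$ by attaching each missing vertex as a leaf to a vertex of $\mathbf F$. Let $\ell_v$ be the number of leaves attached to $v$. Put $w_v=\delta^{\circ(-\ell_v)}$, put $Q_e=A$ on the edges of $\mathbf F^+$, and put $Q_e=J$ elsewhere. The ends of every edge of $\mathbf K$ are joined by an odd walk in $\mathbf F^+$, so the factors $J$ equal one on every homomorphism from $\mathbf F^+$. The weights cancel the leaves. Hence $\Phi=X^G_{\mathbf F}$ and $\varphi(\Phi)\ne0$.

Now replace the arguments one at a time by
$$w_v=\delta^{\circ r_v},\qquad Q_e=N_{a_e}^{\circ r_e},\qquad\text{where }N_a=A^{2(n+a)+1}.$$
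At the end, $\Phi=X^G_{\mathbf H}$. At each step, as long as $\varphi(\Phi)\ne0$, it is a linear functional $\psi$ of the argument being replaced that is nonzero at the old value.

By Rolle's theorem, a sum of $m$ exponentials with positive bases either vanishes identically or has fewer than $m$ real zeros. We apply this three times.

- The sum $r\mapsto\psi(\delta^{\circ r})$ has at most $n$ terms and is nonzero at $r=-\ell_v$.
- By the spectral theorem, $a\mapsto\psi(N_a)$ has at most $n$ terms, whose bases are the squares of the nonzero eigenvalues of $A$. Its value at $a=-n$ is $\psi(A)$.
- For $a\ge1$, the matrix $N_a$ has the same support as $J$, since a shortest odd walk has length less than $2n$. The sum $r\mapsto\psi(N_a^{\circ r})$ has at most $n^2$ terms. Its values at $0$ and $1$ are $\psi(J)$ and $\psi(N_a)$.

Each replacement therefore produces zero with probability at most $(n+n^2)/M$. A union bound completes the proof. ∎

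*Proof of Proposition 4.4.* Draw an independent sequence of random diagrams of each type. For a given $G$, go through its basis one vector at a time. Try to exchange a vector from $\mathcal I_\tau(G)$ for the matrix of the next unused diagram of type $\tau$, and repeat until this succeeds.

An attempt fails only if the coordinate functional of that vector, in the current basis, vanishes on the new matrix. By Lemma 4.3, this has conditional probability $O_q(n^4/M)$. There are fewer than $2^{2n^2}$ graphs to consider. For large $M$, with positive probability no attempt fails for any of them. This proves (a).

For (b), take the bases from a shortest universal list, and choose $M=O_q(n^5)$ so that the failure probability is at most $1/n$. We may assume that $n\ge16$, so that $t=\lceil4n^q/\log_2n\rceil\le n^q$. If $t$ failures occur for $G$, then they occur among the first $n^q+t$ attempts. This has probability at most
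$$2^{n^q+t}n^{-t}\le2^{-2n^q}\le2^{-2n^2}.$$
So, with positive probability, $t$ extra diagrams of each type suffice for every $G$. ∎

### A.3 Proof of Proposition 4.11

Regard a shape $\lambda$ as a set of types, and put $m_\tau=\lceil a_\lambda/|\lambda|\rceil$ for $\tau\in\lambda$. Fix $G$. For a set $S$ of types, let $W_S\subseteq\mathcal I^\circ(G)$ be the span of the boxes with types in $S$.

Rado's theorem, in its defect form, says that the largest size of an independent set of boxes with at most $m_\tau$ of each type $\tau$ is
$$\min_S\Big(\dim W_S+\sum_{\tau\notin S}m_\tau\Big).$$
The function being minimised is submodular and is invariant under permuting the labels. The union of its minimisers is therefore a minimiser and a union of shapes. On a union of shapes, the hypothesis shows that its value is at least $\dim\mathcal I^\circ(G)$. So there is a basis of boxes with at most $m_\tau$ of each type.

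Replace each box $\prod_B\Gamma z_B$ of type $\tau$ by $\bigotimes_Bf_{z_B}\in\mathcal I_\tau(G)$, using Lemma 4.2 with $|B|$ labels. On a regular tuple $y_B$, the function $f_{z_B}$ can differ from $1_{\Gamma z_B}$ only if $z_B$ lies in a bipartite component and $y_B$ lies in a non-bipartite one.

Let $T(y)$ be the set of indices at which $y$ lies in non-bipartite components. It takes a single value $T$ on a given box. On regular tuples, the replacement vanishes unless $T(y)\supseteq T$, and it agrees with the box when $T(y)=T$. The replacements are thus independent, by block triangularity.

There are at most $q^2n^{q-1}$ irregular orbits, since such an orbit is determined by the position of a repetition or of an isolated vertex together with the other $q-1$ entries. We can therefore complete the replacements to a basis of $\mathcal I(G)$ with that many functions $f_x$. Now apply Proposition 4.4(a). ∎

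### A.4 Proof of Lemma 4.13

For a set $D$ of indices, let $\Gamma_D$ be the pointwise stabiliser of $z_D$. These groups contain the stabiliser of $z$, which has index at most $2^b$. A strict chain of them therefore has at most $b$ steps. It follows that every set $R$ of at least $b$ indices has a $b$-element subset $D$ with $\Gamma_D=\Gamma_R$.

Treat each side separately, regarding a non-bipartite component as a single side. Repeatedly remove such a subset $D$, which we call a **bundle**, from the set $R$ of remaining indices, until fewer than $b$ indices remain. The stabilisers of successive bundles form an increasing chain. Sorting the bundles by side and stabiliser gives at most $2(b+1)\le4b$ classes.

Put $s=32b$. Discard fewer than $s$ bundles from each class so that its size is a multiple of $s$. Independently for each nonempty class, divide its bundles uniformly at random into groups of $s$. The exceptional block consists of all leftover and discarded indices, together with the group that contains the first bundle of each class. Its size is at most $2b+4b\cdot2sb\le258b^3$. The other groups are the other blocks of $\pi$.

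Let $\pi'$ be an independent copy of $\pi$. Since $\Gamma z\subseteq Y_\pi$, we have
$$\|\mathbb E\,1_{Y_\pi}-1_{\Gamma z}\|^2=\mathbb E|Y_\pi\cap Y_{\pi'}|-|\Gamma z|.$$
In class $i$, join two bundles if they share a group in $\pi$ or in $\pi'$, and let $c_i$ be the number of components.

Let $y\in Y_\pi\cap Y_{\pi'}$. If $D$ and $D'$ are joined, then $y_D$ determines $y_{D'}$, because $y_{D\cup D'}\in\Gamma z_{D\cup D'}$ and $\Gamma_D=\Gamma_{D'}$. There are at most $|\Gamma z|$ choices for $y$ on the exceptional block of $\pi$, and these determine $y$ on one component in each class. With $g=2^b$, it follows that
$$|Y_\pi\cap Y_{\pi'}|\le|\Gamma z|\prod_i g^{c_i-1}.$$

Consider a class with $m$ groups and $c$ components. If $m=1$, then $c=1$, so let $m\ge2$. The number $g^c$ counts the $g$-colourings of the bundles that are constant on the groups of both partitions. Summing over $\mathbf m=(m_1,\dots,m_g)$ with total $m$ gives
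$$\mathbb E\,g^c=\sum_{\mathbf m}\binom m{\mathbf m}^2\Big/\binom{sm}{s\mathbf m}\le\sum_{\mathbf m}\binom m{\mathbf m}^{2-s}.$$
At most $g^jm^{j-1}$ vectors $\mathbf m$ have exactly $j$ nonzero entries. For each of them,
$$\binom m{\mathbf m}\ge m(m-1)\cdots(m-j+2)\ge m^{(j-1)/2}.$$
Since $gm^{2-s/2}\le2^{-13b}$, we obtain
$$\mathbb E\,g^{c-1}\le\sum_{j\ge1}\big(gm^{2-s/2}\big)^{j-1}\le1+2^{-12b}.$$
The classes are independent and $(1+2^{-12b})^{4b}\le1+2^{-b}$, which proves the inequality. Merging blocks shrinks $Y_\pi$ and keeps $\Gamma z$ inside it, so it cannot increase the error. ∎

### A.5 Proof of Proposition 4.14

Let $Z$ be an invariant set of regular tuples, and let $\Lambda_1,\Lambda_2,\dots$ be sets of shapes. Let $W_t$ be the span of the boxes supported in $Z$ with shapes in $\Lambda_t$. Suppose that, for every $t$,
$$\operatorname{dist}(1_O,W_t)^2\le2^{-t}|O|\quad\text{for every orbit }O\subseteq Z\text{ with }|O|\le2^t.\tag{1}$$
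The codimension of $W_t$ among the invariant functions on $Z$ is $\sum_O\operatorname{dist}(1_O,W_t)^2/|O|$. Every orbit, small or large, contributes at most $2^{-t}|O|$, so the codimension is at most $2^{-t}|Z|$.

We can therefore choose a basis greedily, using at most $2^{1-t}|Z|$ boxes with shapes in $\Lambda_t$ at stage $t$. In Proposition 4.11, we allot an upper bound for this number to every shape in $\Lambda_t$.

**Connected graphs.** Let $Z$ contain all regular tuples, and let $\Lambda_t$ contain the shapes allowed by Lemma 4.13 with $b=t$. Then (1) holds. Such a shape is determined by its exceptional block, so $|\Lambda_t|=O(t^6)$. The total allotment is $\sum_tO(t^6)2^{1-t}n^q=O(n^q)$.

**All graphs.** Divide the vertices of the non-trivial components into four classes, according to whether they are fixed by $\Gamma$ and whether their component is bipartite. For $\mathbf c=(c_1,\dots,c_4)$ with total $q$, let $Z_{\mathbf c}$ contain the regular tuples with $c_i$ entries in class $i$. Then
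$$|Z_{\mathbf c}|\le\mu(\mathbf c)n^q,\qquad\mu(\mathbf c)=\binom q{\mathbf c}\prod_i(c_i/q)^{c_i}.$$
Stirling's formula gives $\mu(\mathbf c)=O\big(\sqrt q\prod_i(c_i+1)^{-1/2}\big)$. Some $c_i$ is at least $q/4$, and summing over the other three gives $\sum_{\mathbf c}\mu(\mathbf c)=O(q^{3/2})$.

It now suffices to prove (1) for $Z_{\mathbf c}$ with sets $\Lambda_t(\mathbf c)$ of size $2^{O(t^{0.9})}$ that do not depend on $G$. Fix $x\in Z_{\mathbf c}$ with $|\Gamma x|\le2^t$. Its fixed entries give singleton factors of norm one, which we set aside.

*Step 1: from the orbit to boxes.* Group the other entries by component into tuples $x^1,\dots,x^r$, and put $Y=\prod_a\Gamma x^a$.

Suppose that $j$ of these tuples lie in an isomorphism class of $\nu$ components. Let $g$ be the product of their orbit sizes under the automorphism groups of their own components. They contribute the factor $\nu^jg$ to $|Y|$, and the factor $\nu(\nu-1)\cdots(\nu-j+1)g\ge\nu^{j/2}g$ to $|\Gamma x|$. Hence $|Y|\le4^t$. Each $|\Gamma x^a|$ is at least two, so $r\le2t$.

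The orbit $\Gamma x$ consists of the elements of $Y$ whose $r$ pieces lie in distinct components. Apply Möbius inversion over the partitions of $[r]$, whose coefficients have absolute sum $r!$. Each term requires certain pieces to share a component, and so is a disjoint union of at most $|Y|$ products of orbits of connected tuples.

On regular tuples, $1_{\Gamma x}$ is therefore a combination of boxes contained in $Y$. Each has at most $2t$ blocks, and the coefficients have absolute sum at most $(2t)!\,4^t$.

*Step 2: splitting each box.* Let $\beta$ be the least power of two with $(2t)!\,2^{14t-\beta/8}\le2^{-t}$. Then $\beta=O(t\log2t)$.

Consider one box $\prod_a\Gamma z_a$ from Step 1. Let $b_a^0$ be the least power of two with $|\Gamma z_a|\le2^{b_a^0}$, so that $\sum_ab_a^0\le4t$. For $b=b_a^0,2b_a^0,4b_a^0,\dots$, let $u_{a,b}$ be the approximation to $1_{\Gamma z_a}$ from Lemma 4.13. When $b\le\beta$, we first merge the non-exceptional blocks on each side into as many blocks of size $L_\beta$ as possible.

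Put $v_{a,b}=u_{a,b}-u_{a,b/2}$, omitting the second term when $b=b_a^0$. Then
$$1_{\Gamma z_a}=\sum_bv_{a,b},\qquad\|v_{a,b}\|\le2^{1+(b_a^0-b)/4}|\Gamma z_a|^{1/2}.$$
Expand the box as a sum of products $\bigotimes_av_{a,b_a}$, and keep the terms with $\sum_ab_a\le\beta$. The discarded terms have total norm at most
$$2^{4t}\,2^{-\beta/8}\Big(\sum_{b\ge1}2^{-b/8}\Big)^{2t}\le2^{12t-\beta/8}.$$
By the choice of $\beta$, the kept terms of all the boxes approximate $1_{\Gamma x}$ on regular tuples to within $2^{-t}$. Every coordinate stays in its vertex orbit, so these terms are supported in $Z_{\mathbf c}$. Thus (1) holds when $\Lambda_t(\mathbf c)$ is the set of all shapes that can occur in kept terms, for any $G$.

*Step 3: counting the shapes.* Such a shape has four parts.

- The singleton blocks of the fixed entries are determined by $\mathbf c$.
- There are at most $2t$ exceptional blocks, of sizes at most $258b_a^3$, where $\sum_ab_a\le\beta$. Those with $b_a\le\beta^{1/7}$ have $O(\beta^{6/7})$ possible forms. There are at most $\beta^{6/7}$ others, and each has $O(\beta^6)$ possible forms. This gives $2^{O(\beta^{6/7}\log\beta)}$ multisets.
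- There are at most $4tL_\beta$ unmerged one-sided blocks, of at most $2\log_2\beta$ forms. This gives $2^{O(\log^2\beta)}$ multisets.
- The numbers of bipartite and non-bipartite blocks of size $L_\beta$ are determined by $\mathbf c$ and the preceding data.

Hence $|\Lambda_t(\mathbf c)|=2^{O(t^{0.9})}$. The total allotment is at most
$$\sum_{\mathbf c}\mu(\mathbf c)\,n^q\sum_{t\ge1}2^{1-t+O(t^{0.9})}=O(q^{3/2})\,n^q,$$
and Proposition 4.11 completes the proof. ∎
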